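# Storage Costs of Composition in Transformers: How Many Copies of a Capability Does a Direct Prompt Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that composes stored functions in one forward pass cannot return to an earlier layer. It is therefore often assumed that composing $L$ functions without intermediate outputs takes $L$ copies of each. We determine the exact asymptotic number for random bijections on $d$ tokens. Our model covers ReLU Transformers with arbitrary weights whose storage lies in their MLP neurons, $o(\log d)$ of which are active on a prompt. When each neuron holds $d^{o(1)}$ bits, we show that: (1) the optimal number of copies is $(L+1)/2$ for odd $L$ and $L/2+1/4$ for even $L$, so two steps take $5/4$ copies; (2) neurons of $d^{\beta}$ bits, $\beta<1$, only replace the $1/4$ by $(1-\beta)/4$; and (3) each function displaced from its usual position in the prompt costs about one more copy, until more than half are displaced, after which displacement is free.

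## 1 Introduction

Language models keep much of their knowledge in MLP layers (Geva et al., 2021), and their size limits how much they can keep (Allen-Zhu and Li, 2024). Many tasks require several pieces of this knowledge to be applied in sequence. Ramesh et al. (2023) isolate this ability in a synthetic task, where task tokens name $L$ bijections to apply to a data token. Their construction for the *step-by-step* format, which generates intermediate outputs, uses one lookup table. Their construction for the *direct* format repeats the table in $L$ layers.

They also suggest a reason for the repetition: a function stored after another cannot be applied before it. Their analysis accordingly assumes that a direct model learns each function $L$ times. However, weights need not be lookup tables. They could encode precomputed compositions, factorizations, or mixtures of unrelated entries. We therefore ask: *how many copies' worth of weights does one forward pass need, if the weights may encode the functions in any way?* We make the following contributions.

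- **The exact storage cost of direct composition.** For $L=1,2,3,4,5,\dots$, the cost with narrow neurons is $1,\frac54,2,\frac94,3,\dots$ copies. We also determine it at every polynomial width below the size of a table (Section 4.1).
- **A lower bound for arbitrary encodings.** We show that a sparse network's information about each step can be recovered from an interval of its neurons, up to a small amount of advice (Appendix B). We assume nothing about how intermediate results are represented.
- **The cost of displacement.** We relate storage to the displacement of a prompt, the measure Ramesh et al. use to separate in-order from out-of-order compositions (Section 4.2).

## 2 Related Work

**Storage for multi-step recall.** Wang et al. (2024) find evidence that Transformers store first and second hops separately. Johnston et al. (2025) measure a capacity consistent with learning each fact twice. Ravfogel et al. (2026) trade embedding dimension against MLP width for multi-hop recall, and their key–value construction again uses a full table per hop. Bounds on depth (Liu et al., 2023) concern a different resource. Counting the possible functions cannot force more than one copy, since one copy determines every answer. To our knowledge, no larger bound was known for arbitrary encodings, even with sparse activations.

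**Schedules and codes.** Our construction for odd $L$ adapts the alternating sweeps with which Yen (1970) halved the cost of Bellman–Ford. Eppstein (2023) and Hu and Kozma (2024) prove lower bounds for sequences of edges containing all paths, and the latter show that Yen's leading constant is optimal. We borrow their device of choosing every second edge freely. Their sequences consist of individual edges, so their bounds do not apply to encoded weights. Our construction for even $L$ uses the chain $a_1,\ a_1\oplus a_2,\ \dots,\ a_r$ of Uhlig (1974), an idea related to batch codes (Ishai et al., 2004). Those works serve requests that are known simultaneously, whereas each of our requests depends on the previous answer.

**Cell sampling.** We use random sampling of memory (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012), and separate frequently from rarely read cells as in Katz and Trevisan (2000). We extend these tools to extract the *order* in which information is stored.

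## 3 Formalizing copies of a capability

Let $F=(F_1,\dots,F_n)$ be independent uniform bijections of $[d]$. A **prompt** is $(i_1,\dots,i_L,x_0)$. Its answer is $x_L$, where $x_l=F_{i_l}(x_{l-1})$. A **fact** is a pair $(i,x)$, with **value** $F_i(x)$, and step $l$ uses the fact $e_l=(i_l,x_{l-1})$. Logarithms are in base two. One **copy** is
$$K=n\log d!=(1-o(1))\,nd\log d\quad\text{bits}.$$
We fix $L$ and $0\le\beta<1$, and let $d\to\infty$ with $n=d^{\nu+o(1)}$ for a constant $\nu>\beta$. We assume $L\mid n$.

**Definition 3.1 (Displacement; Ramesh et al., 2023).** Partition $[n]$ into equal pools $P_1,\dots,P_L$. The displacement of a prompt is the number of positions $l$ with $i_l\notin P_l$. Prompts of displacement zero are *in-order*.

**Definition 3.2 (Layered model).** A layered model has **units** $1,\dots,s$ with contents $M_a\in\{0,1\}^w$, and a shared string $G$. The contents and $G$ are arbitrary functions of $F$.

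The units are visited in order. Whether unit $a$ **fires** is a function of the prompt, $G$, $a$, $M_a$, and the indices and contents of the earlier units that fired. The output is a function of the prompt, $G$, and the indices and contents of all units that fired. These two rules are arbitrary but do not depend on $F$. Given a bound $t\ge1$, a prompt is **solved** if the output is correct and at most $t$ units fire.

**Definition 3.3 (Number of copies).** Let $c_k(L,\beta)$ be the infimum of all $c$ for which some sequence of layered models with
$$sw\le cK,\qquad w\le d^{\beta+o(1)},\qquad |G|=o(K),\qquad t=o(\log d)$$
solves a uniform prompt of displacement at most $k$ with probability $1-o(1)$, over $F$ and the prompt. For unrestricted prompts we write $c(L,\beta)=c_L(L,\beta)$.

By Markov's inequality, this also covers models in which only the *average* number of firing units is $o(\log d)$.

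### 3.1 Transformers as layered models

In a ReLU Transformer with finite-precision weights, take the units to be the hidden MLP neurons, ordered by layer. A neuron's content is its input weights, bias and output weights. It fires if it is positive at some position. Put all other weights in $G$. Inactive neurons do not change the residual stream, so Definition 3.2 holds. If the embedding dimension times the precision is at most $d^{\beta+o(1)}$ and the depth is $d^{o(1)}$, the conditions on $w$ and $G$ hold automatically.

We count only bits that depend on $F$, so our lower bounds also hold when all weights are counted. In the direct construction of Ramesh et al., each neuron holds one value. It has $w=\lceil\log d\rceil$, $t=L$, and $L+o(1)$ copies.

Conversely, our constructions can be run by ReLU Transformers, because in them a unit's firing does not depend on its own content. Attention first copies the prompt to the last position. Before each unit, a fixed MLP layer saves the previous read and computes a 0/1 firing flag. The unit is a neuron with this flag as input and $M_a$ as output weights. We do not try to minimize depth or the number of fixed weights.

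## 4 Results

We address three questions.

1. How many copies does direct composition need?
2. How does the answer depend on the order of the functions?
3. What roles do width and sparsity play?

### 4.1 The exact number of copies

**Theorem 4.1.** For every $L\ge1$ and $0\le\beta<1$,
$$c(L,\beta)=\begin{cases}\dfrac{L+1}{2}&\text{if $L$ is odd},\\[2mm] \dfrac L2+\dfrac{1-\beta}{4}&\text{if $L$ is even}.\end{cases}$$
With any larger number of copies, a model with $t=O(1)$ and no shared string solves *every* prompt, for all but an $o(1)$ fraction of $F$.

*Proof.* See Appendices A and C.

**A direct model needs about half of the $L$ copies previously assumed, and no encoding does better.** The step-by-step format needs one copy, so $c(L,\beta)$ is also the factor of storage saved by generating intermediate outputs.

**Why are $5/4$ copies enough for two steps?** Order the tokens along the depth of the network, and switch from the first step to the second at the place assigned to $x_1$. A fact $x\mapsto y$ must then be readable before $y$, and also after $x$. If $x<y$, one entry between them serves both purposes. If $x>y$, plain storage takes two entries, for $3/2$ copies in total.

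Now take two facts $x\mapsto y$ and $x'\mapsto y'$ with $y<x<y'<x'$, and write their values as bit strings $f,f'$. Store $f$ before $y$, store $f\oplus f'$ between $x$ and $y'$, and store $f'$ after $x'$. Both facts can be decoded from either side. Pairing the descending facts in this way costs $\frac12+\frac12\cdot\frac32=\frac54$ copies.

**Why are they necessary?** Informally, cut the network where half of the tokens have switched to the second step. A quarter of all facts lead from a late token to an early one. Both sides of the cut must know these facts, which forces a quarter copy of redundancy. Most of the proof goes into defining the switching places for an arbitrary network.

### 4.2 In-order vs. out-of-order storage

**Theorem 4.2.** If $0\le k\le L/2$, then
$$k+1-\frac{2k}{L}\ \le\ c_k(L,\beta)\ \le\ k+1 .$$
If $k>L/2$, then $c_k(L,\beta)=c(L,\beta)$.

*Proof.* See Appendices A.3 and C.

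In-order composition needs exactly one copy. **For long prompts, allowing a single displaced function nearly doubles the storage.** Once a majority of positions may be displaced, allowing all of them costs nothing more.

### 4.3 Width and sparsity

If a unit can hold a whole bijection, one copy suffices: read the $L$ required tables in any order and compose them at the end. For odd $L\ge3$, **width therefore saves nothing throughout $\beta<1$, and the cost drops to one copy at $w=\lceil\log d!\rceil$.**

Our proof needs $t=o(\log d)$. Every non-adaptive cell-probe data structure is a layered model. Extending the lower bound to $t=\omega(\log d)$ would thus give a superlogarithmic bound for such structures, with linear space and polynomially many queries. This is a known obstacle for static data structures (see Dvir et al., 2019).

## 5 Conclusion

Direct composition in a sparse network requires redundant storage, and we have determined how much. Our optimal constructions order facts by their tokens and, for even $L$, superpose unrelated facts. The results concern representation for large vocabularies, and do not say whether training finds these layouts. The cost with dense activations remains open, as does the exact value of $c_k$ for $1\le k\le L/2$.

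## Appendix A: Constructions for the Direct Prompt Format

**Description of the data.** Fix a large integer $m$. Split the tokens into $D$ *blocks* of size $b=\lceil d^\beta\rceil$, so that a token consists of a block and an *offset*. Split the functions into groups of size $b'=\lceil\log^2d\rceil$. The last block and the last group may be shorter. Distribute the blocks as evenly as possible among $m^2$ *classes*, and write $(\rho(x),\pi(x))\in[m]^2$ for the class of token $x$.

A *page* consists of the facts with function in one group and input in one block. Number the pages within each input class, using at most $P=\lceil D/m^2\rceil\lceil n/b'\rceil$ numbers.

The number of facts in a page with value in a given class is a sum of at most $b'$ independent variables in $[0,b]$, each of mean at most $(1+o(1))b/m^2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these numbers are at most $(1+1/m)bb'/m^2$. Assume this holds.

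The *type* of a fact $x\mapsto y$ is the pair of classes of $x$ and $y$. For each type form an **array** of $P$ units. The unit for a page lists the blocks of the values of its facts of that type, in order and padded with zeros. This takes
$$w=\lceil(1+1/m)bb'/m^2\rceil\,\lceil\log D\rceil=d^{\beta+o(1)}$$
bits per unit. The $m^4$ arrays together hold $(1+1/m+o(1))(1-\beta)K$ bits.

We also use a *class table* and an *offset table*, which give the class and the offset of every value. They hold $o(K)$ and $(\beta+o(1))K$ bits. Both are written page by page, so a page meets $O(1)$ units.

**Description of the architecture.** The model has consecutive **zones** $0,\dots,L$, each with levels $1,\dots,m-1$. Levels hold arrays or XORs of arrays. Zone $l$ has a key $\rho_l(x)\in[m]$ that depends only on the class of $x$.

Between zones $l-1$ and $l$ lies **gap** $l$. It holds the class table and, if $l$ is even, the offset table. For odd $L$, one more offset table follows zone $L$. This makes $\lceil L/2\rceil$ offset tables.

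We will fill the zones and gaps so that the following holds.

> **(W)** For every step $l$, the array of a fact $x\mapsto y$ is an XOR of items stored in levels $\ge\rho_{l-1}(x)$ of zone $l-1$, in gap $l$, and in levels $\le\rho_l(y)-1$ of zone $l$.

**The forward pass.** We show by induction that the model knows $x_{l-1}$ on leaving gap $l$, and knows the block of $x_l$ after level $\rho_l(x_l)-1$ of zone $l$.

Once the model knows the block of $x_{l-1}$, it knows the page of $e_l$. From then on, it reads the unit with that page number in every stored array. In gap $l$ it reads this page of the class table.

If $l$ is even, it also reads the pages of $e_{l-1}$ and $e_l$ in the offset table. Since $x_{l-2}$ is known, these give the offset of $x_{l-1}$ and then that of $x_l$. If $l$ is odd, the offset of $x_{l-1}$ came from the prompt or from gap $l-1$. In both cases $x_{l-1}$ is now known.

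The class table then gives the type of $e_l$ and its place in its unit, and (W) supplies the block of $x_l$ in time. For odd $L$, the final table supplies the last offset. The number of reads is bounded in terms of $m$, $L$ and $\beta$.

**Exceptional types.** Call a type *generic* if its four coordinates lie in $\{2,\dots,m-1\}$ and
$$|\rho(x)-\rho(y)|\ge2,\qquad|\pi(x)-\pi(y)|\ge2,\qquad\rho(x)+\rho(y)\ne m+1.$$
The other $O(m^3)$ arrays are stored in every gap, so they satisfy (W). When filling the zones we treat them as zero, and we do not store items that are identically zero.

### A.1 Odd $L$

Let $\rho_l=\rho$ for even $l$ and $\rho_l=m+1-\rho$ for odd $l$. In zone $l$, store each generic array with $\rho_l(x)<\rho_l(y)$ at level $\rho_l(x)$. Every generic array is ascending in exactly one of zones $l-1$ and $l$, and that occurrence satisfies (W). The zones hold at most $\frac{L+1}{2}m^4$ arrays.

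### A.2 Even $L$

Let $\rho_l=\pi$ for even $l$. Let $\rho_l=\rho$ for $l\equiv1\pmod4$, and $\rho_l=m+1-\rho$ for $l\equiv3\pmod 4$.

**Step 1: Grouping the arrays.** Fix an odd $l$ and levels $g<g'$. Let $[uv]^+$ be the array with
$$(\rho_l(x),\rho_l(y)-1)=(u,v),\qquad(\pi(x),\pi(y)-1)=(g,g').$$
Define $[uv]^-$ in the same way, with $(g',g)$ in place of $(g,g')$. For levels $p<q<r$ with $p+r=m$, form the group
$$A_1=[qp]^+,\quad A_2=[rq]^+,\qquad C_1=[pq]^-,\quad C_2=[qr]^-,$$
$$B_1=[pq]^+,\quad B_2=[qp]^-,\quad B_3=[rq]^-,\quad B_4=[qr]^+.$$
A pair of distinct levels with sum less than $m$ is $\{p,q\}$ for exactly one such triple. A pair with sum greater than $m$ is $\{q,r\}$ for exactly one. Hence the groups are disjoint, cover all generic arrays, and number at most $m^4/8$.

**Step 2: Storing a group.** We store the following items.

| Zone | Level | Items |
|---|---|---|
| $l-1$ | $g$ | $A_1$ |
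| $l-1$ | $g'$ | $B_1$ |
| $l$ | $p$ | $B_1\oplus B_2$ |
| $l$ | $q$ | $A_1\oplus A_2,\ \ B_2\oplus B_3,\ \ C_1,\ \ C_2$ |
| $l$ | $r$ | $B_3\oplus B_4$ |
| $l+1$ | $g$ | $B_4$ |
| $l+1$ | $g'$ | $A_2$ |

Each $A_i$ or $B_i$ is decoded from a prefix of its chain at step $l$, and from a suffix at step $l+1$. The next table verifies (W). An entry $\alpha\to\alpha'$ allows levels $\ge\alpha$ of the earlier zone and levels $\le\alpha'$ of the later zone. A semicolon separates the levels used in these two zones.

| Array | Step $l$: allowed | Used | Step $l+1$: allowed | Used |
|---|---|---|---|---|
| $A_1$ | $g\to p$ | $g$; none | $q\to g'$ | $q$; $g'$ |
| $A_2$ | $g\to q$ | $g$; $q$ | $r\to g'$ | none; $g'$ |
| $B_1$ | $g\to q$ | $g'$; none | $p\to g'$ | $p,q,r$; $g$ |
| $B_2$ | $g'\to p$ | $g'$; $p$ | $q\to g$ | $q,r$; $g$ |
| $B_3$ | $g'\to q$ | $g'$; $p,q$ | $r\to g$ | $r$; $g$ |
| $B_4$ | $g\to r$ | $g'$; $p,q,r$ | $q\to g'$ | none; $g$ |
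| $C_1$ | $g'\to q$ | none; $q$ | $p\to g$ | $q$; none |
| $C_2$ | $g'\to r$ | none; $q$ | $q\to g$ | $q$; none |

**Step 3: Sharing the even zones.** The groups for $l$ put in zone $l+1$ the generic $+$ arrays with $\rho_l(x)+\rho_l(y)>m+1$. These go to level $g$ if they ascend in $\rho_l$, and to level $g'$ otherwise.

The groups for $l+2$ put there the generic $+$ arrays with $\rho_{l+2}(x)+\rho_{l+2}(y)<m+1$. These go to level $g$ if they descend in $\rho_{l+2}$, and to level $g'$ otherwise.

Since $\rho_{l+2}=m+1-\rho_l$, the two lists coincide, and we store them once. Each even zone thus holds at most $m^4/4$ items, and each odd zone at most $3m^4/4$. The total is at most
$$\Big(\frac L2+1\Big)\frac{m^4}4+\frac L2\cdot\frac{3m^4}4=\Big(\frac L2+\frac14\Big)m^4 .$$

Including the gaps, the number of copies is at most $(1-\beta)\frac{L+1}2+\beta\frac{L+1}2$ for odd $L$, and $(1-\beta)(\frac L2+\frac14)+\beta\frac L2$ for even $L$, up to $O(L/m)+o(1)$. Taking $m$ large proves the upper bound of Theorem 4.1. ∎

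### A.3 Bounded displacement

Store the pools in the order $P_1,\dots,P_L$, with one unit per fact, and repeat this $k+1$ times. The model moves to the next repetition only when the pool index fails to increase between consecutive positions.

A maximal run of $j$ displaced positions meets at most $j+1$ consecutive pairs. If it meets $j+1$, it lies between two undisplaced positions, so one of those pairs is an increase. Hence there are at most $k$ failures, and $c_k\le k+1$. The constructions above solve every prompt, so also $c_k\le c(L,\beta)$. ∎

## Appendix B: Locating Facts in an Arbitrary Model

Fix a sequence of models as in Definition 3.3, and add silent units so that $sw=(c+o(1))K$. Let each $Q_l$ be either $[n]$ or $P_l$. Prompts are now uniform on $Q_1\times\dots\times Q_L\times[d]$, so $e_l$ is uniform on $Q_l\times[d]$. For a set $E$ of facts, write $\operatorname{dens}E=|E|/(nd)$.

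### B.1 Mixing

For a function $\gamma$ on ordered pairs of distinct tokens, let $\bar\gamma$ be its mean and put
$$(T_l\gamma)(y,y')=\mathbb E_{i\in Q_l}\,\gamma(F_i(y),F_i(y')).$$

**Lemma B.1.** For some $\lambda=O(\sqrt{\log d/n})$, with probability $1-o(1)$ the following hold for every $l$. In that case we call $F$ *mixing*.

1. $\|T_l\gamma-\bar\gamma\|_2\le\lambda\|\gamma\|_2$ for all $\gamma$.
2. $|\operatorname{Cov}(f(x_{l-1}),g(x_l))|\le\lambda$ for all $f,g:[d]\to[0,1]$.
3. If $\mathcal A$ depends on $e_1,\dots,e_{l-1}$ and $\mathcal B$ depends on $e_{l+1},\dots,e_L$, then $|\Pr(\mathcal A\cap\mathcal B)-\Pr(\mathcal A)\Pr(\mathcal B)|\le\lambda$.

*Proof.* This is a standard bound in the style of Alon and Roichman (1994). We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It implies that a sum of $N$ independent, mean-zero $D'\times D'$ matrices of norm at most one has norm at least $\alpha$ with probability at most $2D'\exp(-\alpha^2/(2N+2\alpha/3))$.

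Apply this to the permutation matrices of the $F_i$ on pairs, minus their expectation, which is the projection onto constants. This gives (1). Restricting to functions of the first coordinate gives (2). For (3), apply (2) to $f(x)=\Pr(\mathcal A\mid x_{l-1}=x)$ and $g(x)=\Pr(\mathcal B\mid x_l=x)$. ∎

### B.2 Where a step begins

Fix an integer $B$ and constants $\theta,\varepsilon\in(0,1)$. A small constant $\delta$ will be chosen in terms of $B,\varepsilon,c,L$. Put
$$r_0=\Big\lceil\frac2{1-\beta}\Big\rceil,\quad C=r_0\Big\lceil\frac{2\ln(r_0/\delta)}{\theta\delta^t}\Big\rceil,\quad\eta=\frac\theta{2Ct},\quad h=\frac t\eta,\quad\Lambda=h\,(w+\lceil\log s\rceil).$$
Since $t=o(\log d)$, we have $C,h=d^{o(1)}$ and $\Lambda\le d^{\beta+o(1)}$.

Fix $F$. For a prompt $\xi$, let $\Phi(\xi)$ be its set of firing units if it is solved, and the empty set otherwise.

A **context** is a tuple $z\in Q_1\times\dots\times Q_L$. For $e\in Q_l\times[d]$, let $\xi(z;l,e)$ be the unique prompt with $e_l=e$ and $i_{l'}=z_{l'}$ for all $l'\ne l$. Its input is found by inverting the first $l-1$ functions. For uniform $z$, this prompt is uniform conditional on $e_l=e$.

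- A unit $a$ is **frequent** for $(l,e)$ if $\Pr_z[a\in\Phi(\xi(z;l,e))]\ge\eta$. Each pair has at most $h$ frequent units.
- A unit is **crowded** if it is frequent for more than $\Lambda$ pairs.
- A unit is **private** to $(l,e)$ if it is frequent for that pair and is not crowded.

Let $\sigma_l(\xi)$ be the first unit of $\Phi(\xi)$ that is private to $(l,e_l)$. Put $\sigma_l=s$ if there is none, or if $l>L$.

Let $s_v=\lfloor vs/B\rfloor$. A **window** is a tuple $(l,j,u,v)$ with $l\in[L]$, $j\in\{1,2\}$ and $0\le u\le v\le B$. There are at most $W=2L(B+1)^2$ windows. A **witness** for a window is a solved prompt with
$$\sigma_l>s_u\quad\text{and}\quad\sigma_{l+j}\le s_v.$$
Let $A^j_l(u,v)$ be the set of facts $e\in Q_l\times[d]$ for which $\xi(z;l,e)$ is a witness with probability at least $\theta$.

**Lemma B.2 (Localization).** For large $d$, every mixing $F$ has an advice string $Z$ of at most $\varepsilon K$ bits with which a decoder, independent of $F$, can do the following for every window.

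1. From $Z$, it finds the set $A^j_l(u,v)$.
2. From $Z$ and the contents of the units in $(s_u,s_v]$, it finds the value of each fact in this set if $j=2$. If $j=1$, it finds a list of at most $\Lambda$ tokens containing the value.

*Proof.* **Step 1: Sampling.** Draw $C$ independent contexts. Draw a set $S$ containing each unit independently with probability $\delta$.

Fix a window and $e\in A^j_l(u,v)$. Call a sampled context $z$ *successful* if $\xi=\xi(z;l,e)$ is a witness and $S$ contains every unit of $\Phi(\xi)$ that is not frequent for $(l,e)$.

Reveal the contexts in turn, examining membership in $S$ only for these non-frequent units. At most $Ct$ units are ever examined, and each lies in the next $\Phi(\xi)$ with probability less than $\eta$. Conditional on the past, the next context therefore gives a witness avoiding all examined units with probability at least $\theta-Ct\eta=\theta/2$. It is successful with probability at least $\theta\delta^t/2$.

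Split the contexts into $r_0$ equal batches. Each batch has no success with probability at most $\delta/r_0$. So there are at least $r_0$ successes with probability at least $1-\delta$.

**Step 2: The common advice.** The advice contains:

- the string $G$ and all sets $A^j_l(u,v)$, in $o(K)$ bits;
- the indices and contents of the crowded units, in $O(nd)$ bits, since there are at most $Lndh/\Lambda$ of them;
- the set $S$ and its contents, in $(H_2(\delta)+\delta)(c+o(1))K$ expected bits or fewer, where $H_2$ is binary entropy;
- for each sampled $z$ and each $l'$, the table of $F_{z_{l'}}$ and, for every token $y$, the indices of the units private to $(l',(z_{l'},y))$, in $d^{1+o(1)}=o(K)$ bits;
- for each window, a flag marking each fact of $A^j_l(u,v)$ with fewer than $r_0$ successes, and the values of the marked facts, in at most $(W\delta+o(1))K$ expected bits.

**Step 3: Simulation.** For each remaining fact $e$ of a window, the advice names $r_0$ successful contexts. For each named $z$, the decoder constructs $\xi(z;l,e)$. It runs the model on the units it knows, namely the crowded units, $S$, and $(s_u,s_v]$, and treats all others as silent.

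Since $\sigma_l>s_u$, every unit up to $s_u$ that truly fires is crowded or is not frequent for $(l,e)$. In the latter case it lies in $S$. Thus every truly firing unit up to $s_v$ is known. By induction on the unit index, the simulation agrees with the true run through $s_v$.

If $v=B$, the decoder obtains $x_L$ and inverts $F_{z_L},\dots,F_{z_{l+1}}$ to get the value $y=x_l$.

Otherwise $\sigma_{l+j}\le s_v<s$. Then $l+j\le L$, and a unit $a_z$ private to $(l+j,e_{l+j})$ is among the first $t$ to fire in the simulation. The advice says which one. All these names take $O(r_0\log(Ct))=o(\log d)$ bits per fact.

If $j=1$, the decoder takes one named context and lists the tokens $y'$ for which $a_z$ is private to $(l+1,(z_{l+1},y'))$. This list contains $y$, and has size at most $\Lambda$ because $a_z$ is not crowded.

**Step 4: Looking two steps ahead.** Suppose $j=2$ and $v<B$. The decoder lists the tokens $y'$ such that, in all $r_0$ named contexts, $a_z$ is private to $(l+2,(z_{l+2},F_{z_{l+1}}(y')))$. The list contains $y$, and the advice gives its place. We bound the cost of this.

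For $x\ne x'$, let $\gamma(x,x')$ be the fraction of $i\in Q_{l+2}$ for which $(l+2,(i,x))$ and $(l+2,(i,x'))$ share a private unit. Every row of $\gamma$ sums to at most $h\Lambda$. Hence $\bar\gamma\le d^{\beta-1+o(1)}$ and $\|\gamma\|_2^2\le dh\Lambda$.

Let $\kappa=T_{l+1}\gamma$. Then $\kappa(y,y')$ is the probability that a random context sends $y$ and $y'$ to facts sharing a private unit at step $l+2$. For $y'\ne y$ to be listed, this must happen in at least $r_0$ of the $C$ contexts. That has probability at most $C^{r_0}\kappa(y,y')^{r_0}$.

Since $r_0\ge2$ and $|\kappa-\bar\gamma|\le1$, Lemma B.1 gives
$$\sum_{y\ne y'}\kappa(y,y')^{r_0}\le2^{r_0}\big(d^2\bar\gamma^{r_0}+\|\kappa-\bar\gamma\|_2^2\big)\le2^{r_0}\big(d^{o(1)}+\lambda^2dh\Lambda\big)\le d^{1+o(1)},$$
where the last step uses $\nu>\beta$.

Each token is the value of exactly $n$ facts. So the expected list size, averaged over all $nd$ facts, is $d^{o(1)}$, where facts needing no list count as size one. By concavity of the logarithm, the places cost $o(K)$ bits in expectation.

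The total expected length is at most $\big(cH_2(\delta)+c\delta+W\delta+o(1)\big)K$. Choose $\delta$ to make this less than $\varepsilon K$, and fix a sample attaining at most the expectation. ∎

### B.3 Entropy inequalities

For a fixed interval $I$ of units, write $M_I$ for its contents and $\|I\|=|I|w/K$ for its size in copies. We say that $I$ *determines* a set of facts if their values are a function of $(Z,M_I)$. We say that $I$ *lists* the set if $(Z,M_I)$ confines each value to at most $\Lambda$ tokens.

**Lemma B.3.** Let $E,E'$ be sets of facts that are functions of $Z$. Each of the following conclusions holds with probability $1-o(1)$ over $F$.

1. If $I$ determines $E$, then $\operatorname{dens}E\le\|I\|+2\varepsilon$.
2. If $I$ lists $E'$, then $(1-\beta)\operatorname{dens}E'\le\|I\|+2\varepsilon$.
3. If $I\cup J$ determines $E$, $J$ determines $E'$, and $I$ lists $E'$, then
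$$\operatorname{dens}E+(1-\beta)\operatorname{dens}E'\le\|I\|+\|J\|+3\varepsilon.$$

*Proof.* Suppose a conclusion fails with probability bounded away from zero along a subsequence. Let $F$ be uniform on the mixing tuples that violate it. Then $H(F\mid Z)\ge(1-\varepsilon)K-O(1)$.

Write $F_E$ for the values on $E$. Given $Z$, the values outside $E$ have entropy at most $(nd-\mathbb E|E|)\log d$. Therefore
$$H(F_E\mid Z)\ge(\mathbb E\operatorname{dens}E-\varepsilon-o(1))K.\tag{1}$$
If $I$ lists $E'$, then $H(F_{E'}\mid Z,M_I)\le\mathbb E|E'|\log\Lambda$. Applying (1) to $E'$ gives
$$\mathrm I(M_I;F_{E'}\mid Z)\ge\big((1-\beta)\,\mathbb E\operatorname{dens}E'-\varepsilon-o(1)\big)K.\tag{2}$$

In the first two cases, the left side of (1) or (2) is at most $H(M_I)\le\|I\|K$. This contradicts the choice of $F$. In the third case,
$$(\|I\|+\|J\|)K\ge H(M_I,M_J\mid Z)+\mathrm I(M_I;M_J\mid Z)\ge H(F_E\mid Z)+\mathrm I(M_I;F_{E'}\mid Z),$$
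and (1) and (2) again give a contradiction. ∎

## Appendix C: Proof of the Lower Bounds in Theorems 4.1 and 4.2

Suppose that at most $k$ of the sets $Q_l$ equal $[n]$. The corresponding prompts have displacement at most $k$, and they form at least an $L^{-L}$ fraction of all prompts. A model as in Definition 3.3 therefore solves a $1-o(1)$ fraction of them, for all but an $o(1)$ fraction of $F$.

Take $B$ large and put
$$\Delta=c/B,\qquad\varepsilon=\Delta/3,\qquad\theta=\Delta^{L+3}/(2W).$$
Then $\|(s_u,s_v]\|=(v-u)\Delta+o(1)$. Fix a mixing $F$ with unsolved fraction $o(1)$ for which the boundedly many applications of Lemma B.3 below all hold.

Call a prompt **regular** if it is solved and $e_l\in A^j_l(u,v)$ for every window that it witnesses. By the definition of these sets, the fraction of irregular prompts is at most
$$W\theta+o(1)=\Delta^{L+3}/2+o(1).\tag{3}$$

**Step 1: Every second step consumes a copy.** Suppose that $Q_1=Q_3=\dots=Q_{2R-1}=[n]$, where $R\ge0$ and $2R-1\le L$. We claim that some $u<B$, independent of $F$, satisfies
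$$u\Delta\ge R(1-3\Delta)\tag{4}$$
and has the following property.

> **(∗)** If an event $\mathcal B$ depends on $e_{2R+1},\dots,e_L$ and contains no regular prompt with $\sigma_{2R+1}>s_u$, then $\Pr(\mathcal B)\le\Delta^3$.

Let $a=\lfloor1/\Delta\rfloor-2$ and $u_i=\min(ia,B)$, and put $u=u_R$. By Lemmas B.2 and B.3(1), each set $A^2_{2i-1}(u_{i-1},u_i)$ has density at most $a\Delta+2\varepsilon+o(1)\le1-\Delta$.

Let $\mathcal A$ be the event that $e_{2i-1}$ lies outside this set for every $i\le R$. Repeated use of Lemma B.1(3) gives $\Pr(\mathcal A)\ge\Delta^R-o(1)$.

Consider a regular prompt in $\mathcal A$. It has $\sigma_1>s_0=0$. If $\sigma_{2i-1}>s_{u_{i-1}}$, then $\sigma_{2i+1}>s_{u_i}$, since otherwise the prompt would be a witness whose fact lies outside the set. By induction, $\sigma_{2R+1}>s_u$.

Such prompts exist by (3), and $\sigma_{2R+1}\le s$. Hence $u<B$, so $u=Ra$, which gives (4). For (∗), every prompt in $\mathcal A\cap\mathcal B$ is irregular. Lemma B.1(3) and (3) then give $\Pr(\mathcal B)\le\Delta^3$.

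**Step 2: Odd $L$.** Take $Q_l=[n]$ exactly at the odd positions, and $R=(L+1)/2$. By (4), $c=B\Delta>R(1-3\Delta)$. Letting $B\to\infty$ gives $c\ge(L+1)/2$.

**Step 3: Even $L$.** Take $Q_l=[n]$ exactly at the odd positions and at position $L$, and let $R=L/2-1$. For $u\le v\le B$, put
$$E=A^2_{L-1}(u,B),\qquad\mathrm{In}_v=A^1_{L-1}(u,v),\qquad\mathrm{Out}_v=A^2_L(v,B).$$

A regular prompt with $\sigma_{L-1}>s_u$ has $e_{L-1}\in E$. It also has $e_{L-1}\in\mathrm{In}_v$ if $\sigma_L\le s_v$, and $e_L\in\mathrm{Out}_v$ otherwise. By (∗),
$$\operatorname{dens}E\ge1-\Delta,\qquad\Pr(e_{L-1}\notin\mathrm{In}_v,\ e_L\notin\mathrm{Out}_v)\le\Delta^3.\tag{5}$$

Let $X_v$ be the set of tokens $y$ such that at least a $1-\Delta$ fraction of the facts with value $y$ lie in $\mathrm{In}_v$. Let $Y_v$ be the set of tokens $y$ such that at least a $1-\Delta$ fraction of the facts with input $y$ lie in $\mathrm{Out}_v$.

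Given $x_{L-1}=y$, the last two facts are independent and uniform among those entering and leaving $y$. Hence (5) implies
$$|X_v\cup Y_v|\ge(1-\Delta)d.$$

No prompt has $\sigma_L>s$, so $Y_B$ is empty and $|X_B|\ge d/2$. On the other hand, the empty interval lists $\mathrm{In}_u$. Lemma B.3(2) gives $\operatorname{dens}\mathrm{In}_u\le\Delta/(1-\beta)$, so $|X_u|<d/2$ for large $B$.

Let $v>u$ be the least index with $|X_v|\ge d/2$. Then $|Y_{v-1}|\ge(1/2-\Delta)d$. By Lemma B.1(2), the facts leading from $Y_{v-1}$ to $X_v$ have density at least $1/4-\Delta/2-o(1)$. Among them, those outside $\mathrm{In}_v$ have density at most $\Delta$, and so do those outside $\mathrm{Out}_{v-1}$. Thus
$$E'=\mathrm{In}_v\cap\mathrm{Out}_{v-1}\quad\text{has}\quad\operatorname{dens}E'\ge\tfrac14-3\Delta.$$

Apply Lemma B.3(3) with $I=(s_u,s_v]$ and $J=(s_{v-1},s]$, whose hypotheses hold by Lemma B.2. We obtain
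$$1-\Delta+(1-\beta)\big(\tfrac14-3\Delta\big)\le(B-u+1)\Delta+\Delta+o(1).$$
With (4), this gives $c\ge L/2+(1-\beta)/4-O(\Delta)$. Now let $B\to\infty$.

Steps 2 and 3 each use only $\lfloor L/2\rfloor+1$ unrestricted positions. They therefore prove both Theorem 4.1 and the case $k>L/2$ of Theorem 4.2.

**Step 4: Displacement $k\le L/2$.** Take $Q_l=[n]$ exactly at positions $1,3,\dots,2k-1$, and let $R=k$. For $l>2k$, let $\mathcal B_l$ be the event that
$$e_l\notin A^2_l(u,B)\qquad\text{and}\qquad e_{l'}\notin A^1_{l'}(u,u)\ \text{ for all }2k<l'<l.$$

Suppose a regular prompt in $\mathcal B_l$ had $\sigma_{2k+1}>s_u$. The second condition would give $\sigma_{2k+2},\dots,\sigma_l>s_u$ in turn, and this contradicts the first condition. So $\Pr(\mathcal B_l)\le\Delta^3$ by (∗).

By Lemma B.3(2), each $A^1_{l'}(u,u)$ has density $O(\Delta)$. Hence $\Pr(e_l\notin A^2_l(u,B))=O(\Delta)$ for every $l>2k$.

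The sets $A^2_l(u,B)$ for $l>2k$ lie in disjoint pools, so their union has density at least $1-2k/L-O(\Delta)$. The interval $(s_u,s]$ determines this union. Lemma B.3(1) and (4) now give
$$c=u\Delta+(B-u)\Delta\ge k+1-\frac{2k}L-O(\Delta).$$
Letting $B\to\infty$ completes the proof. ∎
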